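# Partition selection without splitting ε: the optimal threshold for Laplace aggregates in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private GROUP BY query over unknown keys must choose which partitions to publish and add noise to their aggregates. The two steps normally share the privacy budget, so every aggregate is noisier than it would be with public keys. We show that for Laplace aggregates, selection needs no share of $\varepsilon$, whatever their dimension.

Suppose that each partition reports a $d$-dimensional sum, and that each user's contributions have total $\ell_1$ norm at most 1. Let $\varepsilon\le1$, $\delta\le\varepsilon/8$ and $L=\ln((e^\varepsilon-1)/\delta)$. We give an $(\varepsilon,\delta)$-differentially private mechanism that adds Laplace noise of scale exactly $1/\varepsilon$, never publishes an empty partition, and publishes every partition whose size exceeds a threshold of order

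$$\frac{L\cdot\min\{\ln(e+d/L),\,L\}}{\varepsilon}.$$

A matching lower bound holds for all mechanisms. The optimal threshold thus grows logarithmically with the dimension, and then saturates at $\Theta(L^2/\varepsilon)$. When each user belongs to one partition, the keys can also be released with exactly the optimal probabilities of Desfontaines, Voss, Gipson and Mandayam. No dimension-free polylogarithmic bound holds for arbitrary pure-DP aggregations.

## 1 Introduction

Consider an analyst who wants several statistics for each store in a sales table.

```sql
SELECT store, SUM(balance_change), AVG(basket_size), MEDIAN(wait_time)
FROM sales
GROUP BY store
```

A common way to answer such a query is to encode each user's data as a vector, sum the vectors in each partition, add Laplace noise, and post-process. The vector can be long: a median computed from a hierarchical histogram uses one coordinate per node of the hierarchy.

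If the list of stores is public, the whole budget $\varepsilon$ goes to this sum. Otherwise, the list must be selected privately. Desfontaines, Voss, Gipson and Mandayam [DVGM22] found the optimal way to do so when each user belongs to one partition. They also showed that a noisy count of users can be published along with the keys, essentially for free. Other aggregates still compete with selection for the budget. If selection gets a fraction $\gamma$ of it, partitions need about $\ln(1/\delta)/(\gamma\varepsilon)$ users to be published, and the noise on all of them grows by a factor $1/(1-\gamma)$.

We ask whether this extra noise is necessary. Can a mechanism hide the empty partitions, and still treat all large partitions exactly as if the keys were public? If so, how large must they be?

We answer both questions for Laplace aggregates, with $\varepsilon\le1$ and $\delta\le\varepsilon/8$.

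- The extra noise can be removed entirely, with a threshold of $O(L\min\{\ln(e+d/L),L\}/\varepsilon)$. The mechanism draws the usual Laplace output, then either publishes it unchanged or drops the partition. Users may spread their $\ell_1$ budget over any number of partitions, in which case size is measured by total weight (Theorem 1).
- This threshold is optimal up to an absolute constant, even among mechanisms that only approximate the Laplace output (Theorem 2).
- With one partition per user, the keys can simultaneously follow the optimal distribution of [DVGM22], provided that small partitions may be listed without a value (Corollary 1).

Section 2 proves these results, and shows that some pure-DP aggregations need a threshold polynomial in $1/\delta$. Section 3 finds the threshold up to an additive constant when $d$ and $\varepsilon$ are fixed. Section 4 gives a numerical example.

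### 1.1 Prior work

**Selecting keys.** Thresholding noisy counts goes back to [KKMN09], and query engines give this step its own part of the budget [WZL+20]. The optimal rule for one partition per user is due to [DVGM22] and, independently, [CGSS21]. For many partitions per user, [GGK+20] and [CCEZ25] design weighting schemes, and [DKK+25] show that no mechanism is optimal on all datasets. Harrison and Manurangsi [HM26] extend the optimal rule to Rényi privacy. In these works, any value that comes free with a key is the count or weight used to select it.

**Counts that come with a sum.** The closest results are those of Kulesza, Suresh and Wang [KSW24] and Fitzsimons, Honaker, Shoemate and Singhal [FHSS24]. They map a value $x\in[0,1]$ to $(x,1-x)$, so that a count comes with the sum at no cost. This count can be thresholded. With $d$ nonnegative coordinates, however, its noise has order $\sqrt d/\varepsilon$, and the idea does not directly apply to signed values. We allow signed values, and replace the growth in $\sqrt d$ by a logarithm that saturates.

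**Techniques.** Deciding privately whether to answer is the pattern of propose-test-release [DL09], which pays for the test separately. Our test is funded by the privacy loss that a particular output leaves unused. Output-dependent privacy losses were studied in [LNR+17, HBBW22]. Our acceptance function is a continuous analogue of the two-regime recursion of [DVGM22]. Our lower bounds build on packing arguments [HT10].

### 1.2 Definitions

Two distributions $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(S)\le e^\varepsilon Q(S)+\delta$ and $Q(S)\le e^\varepsilon P(S)+\delta$ for all events $S$. A mechanism is $(\varepsilon,\delta)$-DP if its output distributions are $(\varepsilon,\delta)$-close whenever one user is added or removed [DMNS06]. Throughout,

$$L=\ln\frac{e^\varepsilon-1}{\delta}.$$

Applying the definition $k$ times gives *group privacy*: databases that differ by $k$ users have outputs that are $(\varepsilon k,\ e^{-L}(e^{\varepsilon k}-1))$-close.

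**Definition 1 (Records).** A *record* is a pair $(w,v)$, with a weight $w>0$ and a vector $v\in\mathbb R^d$ such that $\|v\|_1\le w$. Each user has one record in each of finitely many partitions, and the user's weights sum to at most 1. In the *single-partition setting*, each user has just one record, of weight 1.

For a partition with multiset of records $D$, let $W(D)=\sum w$ and $f(D)=\sum v$. In the single-partition setting, $W(D)$ is the number of users. Let $U\in\mathbb R^d$ have independent standard Laplace coordinates, with joint density $p(u)=2^{-d}e^{-\|u\|_1}$. With public keys, one would publish

$$\mathrm{Lap}(D)=f(D)+U/\varepsilon .$$

**Definition 2 (Release rule).** A *release rule* $M$ maps $D$ to a random value or to the symbol $\bot$, which drops the partition. It must satisfy $M(\emptyset)=\bot$. It is $(\varepsilon,\delta)$-DP if applying it independently to all partitions is $(\varepsilon,\delta)$-DP.

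Our lower bounds only use databases with at most one nonempty partition. They therefore also cover mechanisms that process all partitions jointly. We write $\mathrm{TV}$ for total variation distance and $a_+=\max(a,0)$.

## 2 Main result

In this section, $0<\varepsilon\le1$ and $L\ge2$. The second condition holds whenever $0<\delta\le\varepsilon/8$. Let

$$\tau=\min\{\ln(e+d/L),\ 2L\},$$

and note that $\tau\ge1$.

**Theorem 1 (Selection with no extra noise).** *There is an $(\varepsilon,\delta)$-DP release rule that draws $\mathrm{Lap}(D)$ and outputs either this draw or $\bot$. It outputs the draw with probability 1 whenever*

$$W(D)\ge 171\,L\tau/\varepsilon .$$

*The guarantee holds however many partitions each user contributes to.*

**Theorem 2 (Optimality).** *Let $M$ be any $(\varepsilon,\delta)$-DP release rule in the single-partition setting. There is a partition $D$ with at least $L\tau/(640\,\varepsilon)$ users such that $\mathrm{TV}(M(D),\mathrm{Lap}(D))>1/2$.*

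We first construct the rule, then prove that it is private, and finally prove the lower bound.

### 2.1 Construction

We rescale by $\varepsilon$ and summarize a partition by

$$\omega=\varepsilon W(D),\qquad x=\varepsilon f(D),\qquad m_z=\varepsilon\sum_{(w,v)\in D}|v_z|\quad(1\le z\le d).$$

We call $(\omega,x,m)$ a *state*. The proofs only use that $|x_z|\le m_z$ and $\sum_z m_z\le\omega$. The rescaled Laplace output is $y=x+U$.

The rule gives $y$ a score $X(y)=\sigma(y)+c(y)$. The first term is the *slack*

$$\sigma(y)=\omega+\|y-x\|_1-\|y\|_1\in[0,2\omega].$$

It satisfies

$$p(y-x)=p(y)\,e^{\omega-\sigma(y)}. \tag{1}$$

Group privacy would allow the likelihood ratio against the empty partition to be $e^\omega$, so $\sigma(y)$ is the part of this allowance that $y$ has not used. We can let the acceptance probability grow like $e^{\sigma}$ at no cost.

Slack accumulates when users are spread over many coordinates. However, a single coordinate may yield only constant expected slack, no matter how many users it has. The second term handles such heavy coordinates. It is $c(y)=\sum_z c_z(y)$, where

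$$c_z(y)=\begin{cases}(|y_z|-\tau)_+ & \text{if } \tau<2L\quad\text{(narrow case)},\\ \min\{m_z,\ (|y_z|-\tau)_+\} & \text{if }\tau=2L\quad\text{(wide case)}.\end{cases}$$

In the narrow case, $c$ depends on the data only through $y$. In the wide case, noise alone can create many large coordinates, so we cap each term by $m_z$. The cap is active only when the noise in that coordinate exceeds $\tau$, which is rare enough to be charged to $\delta$.

Scores are turned into probabilities by

$$\Psi(s)=\begin{cases}\frac14e^{s}& \text{if } s\le0,\\ 1-\frac34e^{-s/3}&\text{if } s\ge0.\end{cases}$$

This function is continuously differentiable, and for all $s$,

$$0\le\Psi'\le\Psi,\qquad \Psi'\le\tfrac13(1-\Psi),\qquad \Psi(s)\le e^{s/2},\qquad 1-\Psi(s)\le e^{-s/3}. \tag{2}$$

Two ramps make the acceptance probability exactly 0 on small partitions and exactly 1 on large ones. Let $\omega_1=170L\tau$.

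- The function $\theta(\omega)$ rises linearly from 0 to 1 on $[3L,3L+1]$, and is constant on either side.
- The function $\chi(\omega)$ falls linearly from 1 to 0 on $[\omega_1,\omega_1+1]$, and is constant on either side.

**Definition 3 (Slack rule).** Draw $y=x+U$. Output $y/\varepsilon$ with probability

$$g(y)=\theta(\omega)\Big[1-\chi(\omega)\big(1-\Psi(X(y)-18L)\big)\Big],$$

and output $\bot$ otherwise.

Given the state, this takes $O(d)$ operations. The next lemma shows that both ramps act only on events of very small probability.

**Lemma 1.** *For a state $(\omega,x,m)$, let $\alpha=\mathbb E\,\Psi(X(x+U)-18L)$.*

1. *If $\omega\le3L+1$, then $\alpha\le e^{-L}/2$.*
2. *If $\omega\ge\omega_1$, then $1-\alpha\le e^{-L}/2$.*

*Proof.* For the first claim, note that $X\le3\omega$ in the wide case. In the narrow case,

$$X\le3\omega+\sum_z(|U_z|-\tau)_+ .$$

Each $|U_z|$ is a standard exponential variable, so $\mathbb E\,e^{(|U_z|-\tau)_+/2}=1+e^{-\tau}$. Moreover, $(1+e^{-\tau})^d\le e^L$ in the narrow case, since $e^\tau\ge d/L$. In both cases, (2) and $L\ge2$ give

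$$\alpha\le e^{(3\omega-18L)/2+L}\le e^{1.5-3.5L}\le e^{-L}/2 .$$

For the second claim, write $X=(\omega-\sum_zm_z)+\sum_z X_z$, where

$$X_z=\sigma_z+c_z,\qquad \sigma_z=m_z+|U_z|-|x_z+U_z|\ge0 .$$

The variables $X_z$ are independent. We show that

$$\mathbb E\,e^{-X_z/3}\le e^{-m_z/(23\tau)}. \tag{3}$$

*Heavy coordinates: $m_z>2\tau$.* If $c_z=(|y_z|-\tau)_+$, then $c_z\ge|y_z|-\tau$, so $X_z\ge m_z-\tau$. Otherwise $c_z=m_z$, so $X_z\ge m_z$. Either way $X_z\ge m_z/2$, and (3) follows.

*Light coordinates: $m_z\le2\tau$.* With probability at least $1/(2e)$, we have $|U_z|\ge1$ and $U_zx_z\le0$. On this event,

$$\sigma_z=\min\{m_z+|x_z|,\ m_z-|x_z|+2|U_z|\}\ge\min\{m_z,2\}\ge m_z/\tau .$$

Since $1-e^{-u}\ge0.72u$ on $[0,2/3]$, we get

$$\mathbb E\,e^{-X_z/3}\le1-\frac{1}{2e}\cdot\frac{0.72\,m_z}{3\tau}\le e^{-m_z/(23\tau)}.$$

This proves (3). Multiplying over $z$ and including the leftover term $\omega-\sum_z m_z\ge0$ gives $\mathbb E\,e^{-X/3}\le e^{-\omega/(23\tau)}$. By (2),

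$$1-\alpha\le e^{6L-\omega/(23\tau)}\le e^{-1.39L}\le e^{-L}/2. \qquad\blacksquare$$

### 2.2 Privacy of the slack rule

We bound the cost of a record in terms of its weight. This is what lets a user contribute to arbitrarily many partitions.

**Lemma 2.** *Let $D'$ be $D$ with one more record $(w,v)$, and let $h=\varepsilon w$. The outputs of the slack rule on $D$ and $D'$ are $(h,\ e^{-L}(e^h-1))$-close.*

*Proof.* We add the record continuously. Let $u=v/w$, so that $\|u\|_1\le1$. For $t\in[0,h]$, consider the state

$$\omega_t=\omega+t,\qquad x_t=x+tu,\qquad m_{z,t}=m_z+t|u_z| .$$

The endpoints are the states of $D$ and $D'$. Let $b_t(y)=p(y-x_t)g_t(y)$ be the density of published values, and let $q_t$ be the probability of $\bot$. These quantities are Lipschitz in $t$. Dots denote derivatives in $t$, which exist almost everywhere.

*Published values.* Fix $y$. We have $\dot\sigma\in[0,2]$. In the narrow case $\dot c=0$, and in the wide case

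$$0\le\dot c\le\sum_z|u_z|\,\mathbf 1\{|y_z|\ge m_{z,t}+\tau\}.$$

Write $\Psi$ and $\Psi'$ for their values at $X_t(y)-18L$. Since $\chi=1$ whenever $\dot\theta\neq0$,

$$\dot g=\dot\theta\,\Psi+\theta|\dot\chi|(1-\Psi)+\theta\chi\Psi'\cdot(\dot\sigma+\dot c)\ \ge0 .$$

By (1), $\dot b=(1-\dot\sigma)b+p(y-x_t)\dot g$. By (2), $\theta\chi\Psi'\le\theta\chi\Psi\le g\le1$. The terms in $\dot\sigma$ therefore cancel in the upper bound, and

$$-b\le\dot b\le b+\eta_t,\qquad\text{where}\quad \eta_t(y)=p(y-x_t)\big[\dot c+\dot\theta\,\Psi+|\dot\chi|(1-\Psi)\big].$$

We now bound the total mass of $\eta_t$. If $|y_z|\ge m_{z,t}+\tau$, then $|y_z-x_{z,t}|\ge\tau$. In the wide case this has probability $e^{-2L}$, so the term $\dot c$ contributes at most $e^{-2L}$. At most one ramp is moving at any time, so by Lemma 1 the other two terms contribute at most $e^{-L}/2$. Hence $\int\eta_t(y)\,dy\le e^{-L}$.

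Integrating the differential inequalities over $t$, we get for every measurable $S\subseteq\mathbb R^d$:

$$\int_S b_h\le e^h\int_Sb_0+e^{-L}(e^h-1),\qquad \int_Sb_0\le e^h\int_Sb_h. \tag{4}$$

*Dropping the partition.* Now fix the noise $U$ instead of $y$. The score

$$X_t(x_t+U)=\omega_t+\|U\|_1-\|x_t+U\|_1+c_t(x_t+U)$$

is 3-Lipschitz in $t$, because each of its three varying terms is 1-Lipschitz. By (2), $\ln(1-\Psi)$ is $\frac13$-Lipschitz. Averaging over $U$ shows that $\ln(1-\alpha_t)$ is 1-Lipschitz in $t$, that is, $|\dot\alpha|\le1-\alpha$.

We have $q=1-\theta+\theta\chi(1-\alpha)$, so

$$\dot q=-\dot\theta\,\alpha-\theta|\dot\chi|(1-\alpha)-\theta\chi\dot\alpha .$$

The last term has absolute value at most $q$. By Lemma 1, the first two sum to a number in $[-e^{-L},0]$. Thus $-q-e^{-L}\le\dot q\le q$, which gives

$$q_h\le e^hq_0,\qquad q_0\le e^hq_h+e^{-L}(e^h-1). \tag{5}$$

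In each direction, only one of (4) and (5) has an additive term. Adding them proves the lemma. $\blacksquare$

*Proof of Theorem 1.* The slack rule drops empty partitions, since $\theta(0)=0$. If $\omega\ge171L\tau$, then $\omega\ge\omega_1+1$, so $g=1$.

Consider a user with weights $w_1,\dots,w_\kappa$, and let $h_i=\varepsilon w_i$, so that $\sum_i h_i\le\varepsilon$. Only these $\kappa$ partitions are affected by the user. By Lemma 2 and basic composition, the multiplicative loss is at most $e^\varepsilon$. The additive loss is at most

$$e^{-L}\sum_i(e^{h_i}-1)\le e^{-L}(e^\varepsilon-1)=\delta. \qquad\blacksquare$$

### 2.3 Releasing the keys optimally as well

In the single-partition setting, let $\pi_{\mathrm{opt}}(n)$ be the optimal release probability of [DVGM22]. We use three facts from that paper.

- Releasing each key independently with probability $\pi_{\mathrm{opt}}(n)$, where $n$ is its number of users, is $(\varepsilon,\delta)$-DP.
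- No $(\varepsilon,\delta)$-DP mechanism that only outputs nonempty partitions releases such a key with higher probability.
- $\pi_{\mathrm{opt}}(n)=1$ for $n>n_2$, and the closed form of their Theorem 1 gives $\varepsilon n_2\le2\ln(1+e^L)$.

**Corollary 1.** *In the single-partition setting, there is an $(\varepsilon,\delta)$-DP mechanism with both of the following properties.*

1. *Each key with $n$ users is released independently with probability exactly $\pi_{\mathrm{opt}}(n)$, together with a value or NULL.*
2. *If $n\ge171L\tau/\varepsilon$, the value is present and distributed exactly as $\mathrm{Lap}(D)$.*

*Proof.* Release the key with probability $\pi_{\mathrm{opt}}(n)$. Attach the output of the slack rule, reading $\bot$ as NULL. Consider neighboring partitions with $n-1$ and $n$ users.

If $\varepsilon n\le3L$, both values are NULL, and privacy follows from that of $\pi_{\mathrm{opt}}$. Otherwise, $\varepsilon(n-1)>3L-1\ge2\ln(1+e^L)$. The key is then released with probability 1 in both cases, and privacy follows from Lemma 2. $\blacksquare$

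So the keys are as good as if the whole budget went to selection, and the values of large partitions are as good as if it all went to aggregation.

### 2.4 Lower bound

We grow a partition in stages. Any probability that a rule gives to a value must enter through $\delta$ at some stage, before the later stages are known.

**Lemma 3.** *Let $M$ be an $(\varepsilon,\delta)$-DP release rule. Let $\emptyset=D_0\subset D_1\subset\dots\subset D_r$, where each step adds $k$ users, and let $T=\varepsilon k$. There are measures $\eta_1,\dots,\eta_r$ such that, for every set $S$ of values other than $\bot$,*

$$\mathbb P[M(D_r)\in S]\le\sum_{j=1}^re^{(r-j)T}\eta_j(S).$$

*Each $\eta_j$ has mass at most $e^{T-L}$, and depends only on $D_{j-1}$ and $D_j$.*

*Proof.* Let $P_j$ be the law of $M(D_j)$ restricted to values other than $\bot$, so that $P_0=0$. Let $\eta_j$ be the positive part of the signed measure $P_j-e^TP_{j-1}$. Group privacy bounds its mass by $e^{T-L}$. Now unroll the inequality $P_j\le e^TP_{j-1}+\eta_j$. $\blacksquare$

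*Proof of Theorem 2.* Suppose first that $L<20$ or $d<L$, so that $\tau\le40$. Take any partition with $n=\lceil L/(16\varepsilon)\rceil\ge L\tau/(640\varepsilon)$ users. By group privacy, it is published with probability at most $e^{\varepsilon n-L}\le e^{1-15L/16}<1/2$, and we are done.

Now suppose that $L\ge20$ and $d\ge L$. Set

$$r=\lfloor L/20\rfloor,\qquad B=\lfloor d/r\rfloor,\qquad k=\Big\lfloor\frac{\min\{\ln B,\ L/4\}}{\varepsilon}\Big\rfloor,\qquad T=\varepsilon k .$$

We have $B\ge19d/L\ge e+d/L$, so $\min\{\ln B,L/4\}\ge\max\{1,\tau/8\}$. Hence $k\ge\tau/(16\varepsilon)$, and $rk\ge L\tau/(640\varepsilon)$.

*The partition.* Choose $r$ disjoint blocks of $B$ coordinates. Draw a coordinate $z_a$ uniformly from block $a$, independently for $a=1,\dots,r$, and write $\mathbf z=(z_1,\dots,z_r)$. At stage $a$, add $k$ users whose vector is the standard basis vector of coordinate $z_a$. This defines $D_1\subset\dots\subset D_r$. As before, we multiply all outputs by $\varepsilon$.

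*The test.* For an output $y$, let $\ell_z(y)=e^{|y_z|-|y_z-T|}\le e^T$. This is the likelihood ratio for a shift of $T$ in coordinate $z$. Let $\bar\ell_a(y)$ be its average over block $a$, and define

$$\Lambda_a=\frac{\ell_{z_a}(y)}{1+\bar\ell_a(y)}\le e^T,\qquad S_{\mathbf z}=\Big\{y:\ \prod_{a=1}^r\Lambda_a\ge e^{rT-9r}\Big\}.$$

*The Laplace output passes the test.* Fix $\mathbf z$, and let $y$ be the rescaled output of $\mathrm{Lap}(D_r)$. Then $y_{z_a}=T+U_{z_a}$, so

$$T-\ln\ell_{z_a}\le2(-U_{z_a})_+,$$

and the right-hand side has mean 1. Every other coordinate $z$ of the block has $\mathbb E\,\ell_z=1$, so $\mathbb E\,\bar\ell_a\le1+e^T/B\le2$. By Jensen's inequality,

$$\mathbb E[T-\ln\Lambda_a]\le1+\ln3<2.1 .$$

The variables $T-\ln\Lambda_a$ are nonnegative. By Markov's inequality, their sum is at most $9r$ with probability more than $3/4$. So $y\in S_{\mathbf z}$ with probability more than $3/4$.

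*The output of $M$ does not.* Now fix $y$ and $z_1,\dots,z_j$, and let the later coordinates be random. The variables $\Lambda_a$ for $a>j$ are independent, with mean at most 1. Since every $\Lambda_a$ is at most $e^T$, the event $y\in S_{\mathbf z}$ implies

$$\prod_{a>j}\Lambda_a\ge e^{(r-j)T-9r}.$$

By Markov's inequality, this has probability at most $e^{9r-(r-j)T}$. The measure $\eta_j$ of Lemma 3 depends only on $z_1,\dots,z_j$. Therefore

$$\mathbb E_{\mathbf z}\,\mathbb P[M(D_r)\in S_{\mathbf z}]\le\sum_{j=1}^re^{(r-j)T}\cdot e^{T-L}\cdot e^{9r-(r-j)T}=re^{9r+T-L}.$$

Since $9r\le0.45L$ and $T\le0.25L$, this is at most $(L/20)e^{-0.3L}<1/4$. For some $\mathbf z$, the two probabilities of $S_{\mathbf z}$ thus differ by more than $1/2$. $\blacksquare$

### 2.5 Arbitrary aggregations

The dimension-free bound relies on the structure of the Laplace mechanism: each coordinate that the data touches leaves some slack. It fails for general pure-DP aggregations.

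**Theorem 3.** *Let $\varepsilon\le1$ and $L\ge10$. There is an $(\varepsilon,0)$-DP aggregation $A$, with finite sets of records and outputs, such that the following holds in the single-partition setting. For every $(\varepsilon,\delta)$-DP release rule $M$, some partition $D$ with at least $e^{L/2-5}/\varepsilon$ users has $\mathrm{TV}(M(D),A(D))>1/7$.*

*Proof.* Let $k=\lfloor(L/2-3)/\varepsilon\rfloor$, $T=\varepsilon k$ and $B=\lfloor e^T\rfloor$. Then $T\ge L/2-4\ge1$, and $Bk\ge e^{L/2-5}/\varepsilon$.

Records are pairs in $[B]\times[B]$, and $H(D)$ is the histogram of $D$. For $y\in[B]^B$, let $D_y$ contain $k$ copies of $(a,y_a)$ for each $a$. The aggregation $A(D)$ outputs each $y$ with probability

$$\tfrac16\exp\big(-\varepsilon\|H(D)-H(D_y)\|_1\big),$$

and outputs a default value with the remaining probability.

We check that this is well defined. The sum of the exponentials over $y$ is a product of $B$ factors, one for each $a$, and each factor has $B$ terms. By the triangle inequality, any two terms of a factor have product at most $e^{-2T}$. Let $\xi\le1$ be the largest term.

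- If $\xi\le e^{-T}$, the factor is at most 1.
- Otherwise, it is at most $\xi+(B-1)e^{-2T}/\xi$. By convexity in $\xi\in[e^{-T},1]$, this is at most $1+1/B$.

The outputs $y$ thus have total probability at most $e/6<1/2$. Each of their probabilities changes by a factor of at most $e^\varepsilon$ between neighbors. The same then holds for the default value, since its probability is at least $1/2$. So $A$ is $(\varepsilon,0)$-DP.

Draw $y$ uniformly, and build $D_y$ one index $a$ at a time. By Lemma 3, and since $e^T/B\le1+1/B$,

$$\mathbb E_y\,\mathbb P[M(D_y)=y]\le\sum_{j=1}^B(e^T/B)^{B-j}e^{T-L}\le e^{1+2T-L}\le e^{-5}.$$

On the other hand, $\mathbb P[A(D_y)=y]=1/6$, and $1/6-e^{-5}>1/7$. $\blacksquare$

## 3 Thresholding in low dimension

The constants in Theorem 1 are large. For a few coordinates in the single-partition setting, a simpler rule is much sharper. It uses the *magnitude* of the Laplace noise as the noise of a threshold test.

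Let $R$ be a standard exponential variable independent of $U$. Then $\|U\|_1+R$ follows a Gamma distribution of shape $d+1$, as does the radius in the sampler of [HT10]. Its tail is $G(t)=e^{-t}\sum_{i=0}^dt^i/i!$.

**Definition 4 (Magnitude rule).** Let $0<\delta<1$. Define thresholds $t_n$ and $q_n=1-G(t_n)$ as follows. First, $G(t_1)=\delta$. Then $t_{n+1}$ is the smallest $t\ge(t_n-\varepsilon)_+$ such that

$$q_n\le e^\varepsilon(1-G(t))+\delta. \tag{6}$$

On a partition with $n\ge1$ users, output $f(D)+U/\varepsilon$ if $\|U\|_1+R>t_n$, and $\bot$ otherwise.

The value $t=t_n$ satisfies (6), so $t_n-\varepsilon\le t_{n+1}\le t_n$. The test is symmetric in $U$, so published sums are unbiased for every $n$.

**Theorem 4.** *In the single-partition setting, the magnitude rule is $(\varepsilon,\delta)$-DP.*

*Fix $d$, $\varepsilon>0$ and $\beta\in(0,1)$. Let $N$ be the least integer for which some $(\varepsilon,\delta)$-DP rule $M$ has $\mathrm{TV}(M(D),\mathrm{Lap}(D))\le\beta$ on all partitions with at least $N$ users. As $\delta\to0$,*

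$$N=\frac{L+d\ln L}{\varepsilon}+O(1),$$

*and the magnitude rule attains this bound.*

*Proof.* *Privacy.* A partition with one user is published with probability $\delta$, which handles the empty partition. For $n\ge1$, rescaled published values have density

$$2^{-d}\exp\big(-\max\{\|y-x\|_1,\ t_n\}\big).$$

One more user changes each argument of the maximum by at most $\varepsilon$. So this density changes by a factor of at most $e^\varepsilon$. For $\bot$, we have $q_{n+1}\le q_n\le e^\varepsilon q_{n+1}+\delta$.

*Upper bound.* The distance to $\mathrm{Lap}(D)$ is $q_n$. As long as $t_{n+1}>0$, either $t_{n+1}=t_n-\varepsilon$, or (6) is an equality and $q_{n+1}\le e^{-\varepsilon}q_n$. The first case occurs at most $t_1/\varepsilon$ times. Hence $q_n\le e^{t_1-\varepsilon(n-1)}$. Since $G(t)\le e^{-t}(1+t)^d$, we have $t_1\le L+d\ln L+O(1)$, and the bound follows.

*Lower bound.* Let $\lambda=(1-\beta)/2$, and choose $\rho>0$ such that $\mathbb P[\|U\|_1\le\varepsilon\rho]\ge1-\lambda$. On any partition $D$ with $N$ users, $M$ must give probability at least $\lambda$ to the $\ell_1$ ball of radius $\rho$ around $f(D)$. Group privacy then gives $\lambda\le e^{\varepsilon N-L}$.

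Let $k$ be the largest integer with $e^{\varepsilon k-L}\le\lambda/2$. Then $k<N$ and $k=L/\varepsilon-O(1)$. By a volume comparison, the $\ell_1$ ball of radius $k$ contains the centers of $J\ge(k/(2\rho))^d$ disjoint balls of radius $\rho$.

A partition of $N-k$ zero vectors is published with probability at most $e^{\varepsilon(N-k)-L}$. One of the $J$ balls, with center $\zeta$, receives at most a $1/J$ fraction of this probability. Add $k$ users with vector $\zeta/k$. Group privacy gives

$$\lambda\le e^{\varepsilon N-L}/J+\lambda/2 .$$

Therefore $\varepsilon N\ge L+\ln J+\ln(\lambda/2)\ge L+d\ln L-O(1)$. $\blacksquare$

Releasing keys alone requires $L/\varepsilon+O(1)$ users. So in fixed dimension, attaching a sum with full-budget noise only changes the second-order term.

## 4 Numerical evaluation

Consider one sum of values in $[-1,1]$, with one partition per user, $\varepsilon=1$ and $\delta=10^{-6}$. The table gives the smallest number of users at which a partition is published with at least the stated probability. The entries come from the recursion for $\pi_{\mathrm{opt}}$ and from Definition 4, where $t_1\approx16.69$.

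| Method | Laplace scale | 50% | 95% | 100% |
|---|---|---|---|---|
| $\pi_{\mathrm{opt}}$ with the whole budget | no sum released | 14 | 16 | 28 |
| $\pi_{\mathrm{opt}}$ and the sum, with $\varepsilon/2$ each | 2 | 26 | 30 | 51 |
| Magnitude rule | 1 | 17 | 19 | 30 |

The magnitude rule needs at most three more users than releasing the keys alone. Compared with an even split, it publishes smaller partitions and halves the noise on large ones. Its output is exactly $\mathrm{Lap}(D)$ from 30 users on. Below that size, conditioning on release widens the noise.

## 5 Discussion

**Which queries are covered.** Theorem 1 applies to any post-processing of a Laplace vector sum. This includes counts, sums, means, variances and quantiles computed from hierarchical histograms. Several aggregations with budgets $\varepsilon_j$ summing to $\varepsilon$ form a single vector: normalize each to sensitivity 1, multiply it by $\varepsilon_j/\varepsilon$, and concatenate.

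**Partitions below the threshold.** Both rules look at the noise before deciding to publish. For a partition below the threshold, the published value is therefore not Laplace distributed in general, and under the slack rule it can be biased. Above the threshold, the usual confidence intervals apply unchanged.

**Other noise distributions.** Theorem 3 rules out a dimension-free polylogarithmic threshold for all pure-DP aggregations, but its example does not add noise to a sum. We do not know whether such a threshold exists for the $K$-norm mechanism [HT10] of every norm. We also make no claim about Gaussian noise, which is often preferable when users contribute to many partitions.

## 6 Conclusion

For Laplace aggregates, not knowing the keys need not cost any accuracy on large partitions. The price is a threshold on their size. For $\varepsilon\le1$ and $\delta\le\varepsilon/8$, its optimal order is $L\min\{\ln(e+d/L),L\}/\varepsilon$, which stays polylogarithmic in $1/\delta$ however many statistics are computed. The leading constant in high dimension, and the extension to other norms, remain open.
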